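\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SSq}{\operatorname{SS}}

\begin{document}

\title{Exact detection of extrinsic outliers in light-tailed functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An outlying curve is extrinsic if it leaves the subspace generated by the
Karhunen--Lo\`eve expansion of the regular curves. We study how far from that
subspace it must be in order to be found, when the subspace is unknown and
infinite-dimensional and an adversary may replace a small fixed proportion of
the $n$ curves. The curves are fully observed and their scores satisfy a
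Hanson--Wright condition, as Gaussian scores do. If $\tau_j$ is the sum of the
eigenvalues after the $j$th, the critical squared distance for identifying the
outliers exactly lies between $\tau_{2n}/3$ and $C\tau_{\lfloor cn\rfloor}$. We
then give a polynomial-time trimming rule that uses only the interdistances.
For eigenvalues of order $k^{-a}$ it succeeds at the critical order if $1<a<2$,
within a factor $\log n$ of it if $a=2$, and at order $n^{-a/2}$ if $a>2$. Under
a small fixed proportion of random contamination, the same rule has vanishing
misclassification rate and gives consistent mean and covariance estimators for
a wide class of outlier distributions. This class includes every point mass and
every shift outside the Cameron--Martin space, however small.

\medskip
\emph{Key Words:} Exact Fit; Karhunen--Lo\`eve Expansion; Masking; Minimax
Detection; Robust Statistics.
\end{abstract}

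\section{Introduction}

Robust methods for functional data usually promise that outliers will do
limited damage. Gervini (2012), for instance, trims the curves with the largest
radii, where the radius of a curve is essentially its median distance to the
sample, and shows that the resulting mean and covariance can have breakdown
point 50\%. He also distinguishes two kinds of outliers. \emph{Intrinsic}
outliers follow the Karhunen--Lo\`eve expansion of the regular curves but have
extreme scores. \emph{Extrinsic} outliers do not follow it at all. He remarks
that the second kind is easier to spot, and that most outliers in his
applications belong to it. This raises a question that breakdown points do not
answer: can extrinsic outliers be removed completely, so that they do no damage
at all?

Consider, for example, a sample of spectra, some of which carry a faint peak
that the regular spectra cannot produce. If the subspace of regular spectra were
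known, a peak of any size would give them away. The radii do not use this fact.
Displacing the most central curve by $d$ changes each radius by at most $d$, so
that curve is retained unless $2d$ reaches the gap between the smallest radius
and the trimming cutoff. When the subspace is finite-dimensional one can look
for a flat containing most of the sample, which is the classical idea of exact
fit (Rousseeuw and Leroy 1987). But curves drawn from an infinite-dimensional
process are typically linearly independent. Each of them lies outside the span
of the others, and a group of outliers with a common feature can mask one
another.

As a second example, consider Brownian paths, some of which have a small jump
at a common unknown time. The regular paths now span the whole of
$L^2[0,1]$, so no curve is at a positive distance from their subspace. Yet the
paths with a jump are incompatible with the model, and one would like to remove
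them without knowing either the covariance or the nature of the defect.

This article shows that both things can be done for light-tailed processes,
provided the proportion of outliers is below a constant. For the first problem
the limit of detection is governed by the variance left after about $n$
principal components. It tends to zero for every process considered, and an
adversary controlling a fixed proportion of the sample affects it only through
constants. We also construct a polynomial-time rule that returns \emph{exactly}
the regular curves. It attains the limit, up to a constant factor, for
power-law eigenvalues that decay more slowly than those of Brownian motion. For
the second problem, the same rule misclassifies a vanishing proportion of the
curves and leaves no asymptotic bias.

Several lines of earlier work are related. Delaigle and Hall (2012) showed that
functional data can be classified almost perfectly from labeled samples, and
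Berrendero et al.~(2018) traced this to the singularity of Gaussian measures.
Delaigle et al.~(2019) obtained asymptotically perfect clustering by
projections, for groups with suitably different means. Here there are no labels,
and the outliers need not form a group. Regularized Mahalanobis distances have
been used to screen curves by Berrendero et al.~(2020), Oguamalam et al.~(2024)
and Zozoulenko et al.~(2024). In finite dimension, polynomial-time recovery of a
subspace containing the regular data was studied by Hardt and Moitra (2013) and
Bakshi and Kothari (2021); these results need more observations than
dimensions. To our knowledge, neither the limit of detection nor exact recovery
under adversarial contamination was known for processes of infinite rank.

Our rule builds on the use of kurtosis to expose groups of outliers (Pe\~na and
Prieto 2001), and most directly on the fourth-moment filter of Diakonikolas et
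al.~(2019) for Gaussian covariance matrices. That filter is analyzed with a
sample size at least of the order of the squared dimension. The new step is to
apply it simultaneously at effective dimensions ranging from $\sqrt n$ to a
multiple of $n$. Sample fourth moments are no longer uniformly accurate in that
range. Nevertheless, each level controls one band of the spectrum of the
surviving outliers, and together the levels force all of them out.

The procedures are defined in Section~\ref{sec:def} and their properties are
stated in Section~\ref{sec:prop}. Section~\ref{sec:ex} works out the two
examples. Proofs are in the Appendix. The results are theoretical: we have not
computed the constants or studied small samples.

\section{Trimmed estimators based on regularized kurtosis}\label{sec:def}

\subsection{The model}

Let $\HH$ be a separable real Hilbert space. We write $\|\cdot\|_2$ for the
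Hilbert--Schmidt norm, $u\otimes u$ for the operator $\langle u,\cdot\rangle u$,
and $\preceq$ for the usual order of symmetric operators. The clean curves
$X_1,\dots,X_n$ are independent copies of
\begin{equation}\label{eq:KL}
X=\mu+\sum_{k\ge1}\lambda_k^{1/2}Z_k\phi_k ,
\end{equation}
where $\{\phi_k\}$ is orthonormal, $\lambda_1\ge\lambda_2\ge\cdots$ are strictly
positive and summable, and the scores $Z_k$ are uncorrelated with mean 0 and
variance 1. Let $P$ be the law of $X$, $\Sigma$ its covariance operator, $V$ the
closed span of the $\phi_k$, and $\tau_j=\sum_{k>j}\lambda_k$. All of these are
unknown.

We assume throughout that, for some $K\ge1$,
\begin{equation}\label{eq:HW}
E\exp\Big\{\frac1K\Big|\sum_{k,l}a_{kl}Z_kZ_l-\tr A\Big|\Big\}\le2
\end{equation}
for every finite symmetric matrix $A=(a_{kl})$ with $\|A\|_2\le1$. By the
Hanson--Wright inequality (Rudelson and Vershynin 2013), this holds for
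independent scores with bounded sub-Gaussian norms. In particular it holds for
all Gaussian processes with one absolute constant $K$.

We observe $Y_1,\dots,Y_n$, where $Y_i=X_i$ on an unknown set $I$ of $n-m$
indices. The other $m$ curves are the outliers. Both $I$ and the outliers may
depend on the whole clean sample. The \emph{extrinsic distance} of $Y_i$ is
$d_i=\dist(Y_i,\mu+V)$, which is zero for $i\in I$.

\subsection{Two measures of outlyingness}

The first measure is a direct relaxation of exact fit. For $\beta\in(0,1/2)$
let
\[
o_i=\max_{|S|\ge(1-\beta)n}\dist\big(Y_i,\operatorname{aff}\{Y_j:j\in S\}\big),
\]
where $\operatorname{aff}$ denotes the affine hull. It will identify the limit
of detection, but it involves exponentially many subsets.

The second measure applies to a set of curves. Given a \emph{reference set}
$S\subset\{1,\dots,n\}$ with average $\bar Y_S$, and $\delta>0$, put
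\[
\Sigma_S=\frac1n\sum_{i\in S}(Y_i-\bar Y_S)\otimes(Y_i-\bar Y_S),\qquad
N_S(\delta)=\tr\{\Sigma_S(\Sigma_S+\delta)^{-1}\}.
\]
The divisor $n$ makes $\Sigma_S$ increase with $S$. Standardize all $n$ curves
by
\[
\xi_i=(\Sigma_S+\delta)^{-1/2}(Y_i-\bar Y_S).
\]
For a set $U$ of indices, let $\Lambda(U|S,\delta)$ be the largest eigenvalue of
the matrix $(\langle\xi_i,\xi_j\rangle^2)_{i,j\in U}$ after centering its rows
and columns. This is the Gram matrix of the centered operators
$\xi_i\otimes\xi_i$. So, writing $\SSq_U(f)=\sum_{i\in U}(f_i-\bar f_U)^2$,
\begin{equation}\label{eq:Lambda}
\Lambda(U|S,\delta)=\max_{\|A\|_2\le1}\SSq_U(q),\qquad
q_i=\langle\xi_i,A\xi_i\rangle ,
\end{equation}
with $A$ symmetric. If $\Lambda>0$, each leading unit eigenvector has entries
$v_i=(q_i-\bar q_U)/\Lambda^{1/2}$ for a maximizing $A$. Increasing $\delta$
applies a contraction to the $\xi_i$, so $\Lambda$ is non-increasing in
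$\delta$.

Fix a tuning constant $\kappa$, and let $\mathcal N$ be the set of numbers
$\sqrt n,2\sqrt n,4\sqrt n,\dots$ that do not exceed $n/\kappa$. For
$\nu\in\mathcal N$ let $\hat\delta_\nu$ solve $N_S(\delta)=\nu$; a level with no
solution is skipped. The \emph{regularized kurtosis} of $U$ is
\[
\gamma(U|S)=\max_{\nu\in\mathcal N}\ \Lambda(U|S,\hat\delta_\nu)/\nu^2 ,
\]
with an empty maximum equal to zero.

The reason for using many levels is, informally, as follows. Regular curves give
$\Lambda$ of order at most $\nu^2$. A group of $m'$ curves displaced by $d$ in a
common extrinsic direction gives $\Lambda$ of order $n^2/m'$, but only once
$\delta$ is below the variance $m'd^2/n$ that they create. Large groups are
therefore seen at small $\nu$, and isolated outliers at large $\nu$.

\subsection{Trimmed estimators}

A \emph{pass} starts from a set $U$ and gives each of its members a credit of 1.
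While $\gamma(U|S)>\kappa$, it takes a leading unit eigenvector $v$ at a level
attaining $\gamma(U|S)$ and subtracts $tv_i^2$ from the credit of each $i\in U$.
Here $t$ is the largest number that leaves all credits non-negative. Indices
with no credit left are then deleted from $U$. (This bookkeeping is borrowed
from the covering algorithm of Bar-Yehuda and Even 1981.) The trimming rule has
three steps.

\begin{enumerate}
\item Run a pass from $U=\{1,\dots,n\}$, always using the current $U$ as the
reference set. Call the result $S$.
\item With reference set $S$, let $U_0$ consist of all $i\le n$ such that
$\|\xi_i\|^2\le\kappa\nu$ at $\delta=\hat\delta_\nu$, for every
$\nu\in\mathcal N$.
\item Run a new pass from $U_0$, keeping the reference set $S$ fixed. Call the
result $\hat I$.
\end{enumerate}

The first step finds a reliable standardization, possibly at the cost of some
regular curves. The other two give those curves a second chance. The estimators
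$\hat\mu$ and $\hat\Sigma$ are the sample mean and covariance of
$\{Y_i:i\in\hat I\}$, with divisor $|\hat I|$. (If a set becomes empty we return
the whole sample; this does not happen on the events considered below.)

Only the interdistances are needed to compute $\hat I$. They determine
$G_{ij}=\langle Y_i-\bar Y_S,Y_j-\bar Y_S\rangle$, and
\[
\langle\xi_i,\xi_j\rangle=\delta^{-1}\{G_{ij}-G_{iS}(G_{SS}+n\delta)^{-1}G_{Sj}\}.
\]
There are at most $2n$ iterations. Each requires $O(\log n)$ eigendecompositions
of order at most $n$, and as many monotone equations in one unknown. It is in
this sense that the rule runs in polynomial time. The set $\hat I$ is invariant
under translations, rotations and changes of scale.

\section{Properties of the estimators}\label{sec:prop}

\subsection{Finite-sample properties}

We begin with the limit of detection, leaving computation aside.

\begin{theorem}\label{thm:limit}
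Assume \eqref{eq:KL} and \eqref{eq:HW}. There are positive constants
$\beta,c,C,n_0$, depending only on $K$, such that the following hold for
$n\ge n_0$.
\begin{enumerate}
\item With probability at least $1-n^{-2}$, for every contamination with
$m\le\beta n$,
\[
o_i^2\le C\tau_{\lfloor cn\rfloor}\ \text{ for all }i\in I,\qquad
o_i\ge d_i\ \text{ for all }i .
\]
Hence $I=\{i:o_i<\rho\}$ whenever $\rho^2>C\tau_{\lfloor cn\rfloor}$ and all
outliers have $d_i\ge\rho>0$. If $X$ is Gaussian, any $\beta\in(0,1/2)$ may be
used, with $c,C,n_0$ depending on $\beta$.
\item Fix the eigenvalues and the law of the scores. For any rule that selects a
subset of the sample, there are an orthonormal system $\{\phi_k\}$ and a
contamination with $m\le1$, whose outlier (if any) has $d_i^2\ge\tau_{2n}/3$,
under which the rule returns $I$ with probability at most $1/2+n^{-2}$.
\end{enumerate}
\end{theorem}

When $\lambda_k\asymp k^{-a}$ both bounds are of order $n^{1-a}$. In that case a
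fixed proportion of colluding outliers can be found at the same order of
distance as a single one.

The next theorem is the main result. It concerns the polynomial-time rule, and
involves an average of the tails of the spectrum,
\[
\bar\tau_n=\frac1n\sum_{j=\lfloor\sqrt n/4\rfloor}^{n}\tau_j ,
\]
which tends to zero for every summable sequence of eigenvalues.

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:KL} and \eqref{eq:HW}. There is $\kappa_0$, depending only on
$K$, and for each $\kappa\ge\kappa_0$ there are positive $\varepsilon_0,C,n_0$,
depending only on $K$ and $\kappa$, with the following property. If $n\ge n_0$,
then with probability at least $1-n^{-2}$,
\[
\hat I=I
\]
for every contamination in which $m\le\varepsilon_0n$ and all outliers have
$d_i^2\ge C\bar\tau_n$.
\end{theorem}

The rule does not need to know $m$, the distances $d_i$ or the eigenvalues.
Under the conditions of the theorem the trimmed mean, covariance and principal
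components are the ones a statistician who knew $I$ would compute. The case
$m=0$ is included: with probability at least $1-n^{-2}$ nothing is trimmed from
a clean sample, so no asymptotic efficiency is lost.

The dependence of $\varepsilon_0$ on $K$ cannot be avoided. Shift a Gaussian
process by a vector orthogonal to $V$, with probability $\varepsilon$. The
result again has independent sub-Gaussian scores, so for $K$ large enough it is
itself a legitimate clean model.

The rule also protects against outliers that are not extrinsic. Let
\[
N(\delta)=\sum_k\frac{\lambda_k}{\lambda_k+\delta},
\]
and define $\delta_x$ by $N(\delta_x)=x$. Put $\delta_*=\delta_{\sqrt n}$, which
tends to zero, and $\Gamma_*=\Sigma+\delta_*$. Let $\tilde\mu$ and
$\tilde\Sigma$ be the sample mean and covariance of $\{Y_i:i\in I\}$, and let
$\hat\varepsilon=|\hat I\,\triangle\,I|/n$ be the proportion of misclassified
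curves.

\begin{proposition}\label{prop:any}
Assume \eqref{eq:KL} and \eqref{eq:HW}, and let $\kappa\ge\kappa_0$. The
constants of Theorem~\ref{thm:exact} can be chosen so that, for $n\ge n_0$, with
probability at least $1-n^{-2}$, every contamination with $m\le\varepsilon_0n$
satisfies $\hat\varepsilon\le2m/n$ and
\[
\|\Gamma_*^{-1/2}(\hat\mu-\tilde\mu)\|\le C\hat\varepsilon^{3/4},\qquad
\|\Gamma_*^{-1/2}(\hat\Sigma-\tilde\Sigma)\Gamma_*^{-1/2}\|_2\le
C\hat\varepsilon^{1/2}.
\]
\end{proposition}

These are relative bounds. The variance along $\phi_k$, for instance, changes by
at most $C\hat\varepsilon^{1/2}(\lambda_k+\delta_*)$. The exponents are the usual
ones for fourth-moment methods, and we do not claim that they are optimal under
\eqref{eq:HW}.

\subsection{Asymptotic properties}

Now let the $Y_i$ be independent, each equal to $X_i$ with probability
$1-\varepsilon$ and otherwise drawn from a fixed law $Q$. For a symmetric
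operator $D$ of finite rank let
\[
g_D(y)=\langle y-\mu,D(y-\mu)\rangle-\tr(D\Sigma).
\]
By \eqref{eq:HW}, $g_D(X)$ is at most of order
$\|\Sigma^{1/2}D\Sigma^{1/2}\|_2$. We say that $Q$ is \emph{separated} from $P$
if for every $R>1$ there are finitely many such operators $D_l$ with
\begin{equation}\label{eq:sep}
\sum_l\|\Sigma^{1/2}D_l\Sigma^{1/2}\|_2^2\le1,\qquad
Q\Big\{y:\sum_lg_{D_l}(y)^2\le R^2\Big\}<\frac1R .
\end{equation}
This is a broader sense of not following the expansion \eqref{eq:KL}. It allows
$V=\HH$, and requires no moments of $Q$.

\begin{theorem}\label{thm:asym}
Assume \eqref{eq:KL} and \eqref{eq:HW}, and let $\kappa\ge\kappa_0$ and
$\varepsilon<\varepsilon_0$. If $Q$ is separated from $P$, then almost surely
\[
\hat\varepsilon\to0,\qquad\|\hat\mu-\mu\|\to0,\qquad\|\hat\Sigma-\Sigma\|_2\to0 .
\]
\end{theorem}

It follows that each principal component with a simple eigenvalue is estimated
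consistently, up to sign. To see how large the class of separated laws is, let
\[
\HH_0=\Big\{h\in V:\sum_k\langle h,\phi_k\rangle^2/\lambda_k<\infty\Big\}
\]
be the Cameron--Martin space of $\Sigma$. Below, $W$ is a real random variable
that may depend on $X$.

\begin{proposition}\label{prop:sep}
Under \eqref{eq:KL} and \eqref{eq:HW}, the following laws and all their
countable mixtures are separated from $P$:
\begin{enumerate}
\item any $Q$ with $Q(\mu+V)=0$;
\item the law of $X+Wh$, if $h\notin\HH_0$ and $W\ne0$ almost surely;
\item the law of $\mu+W(X-\mu)$, if $|W|\ne1$ almost surely;
\item any $Q$ with $Q(\mu+\HH_0)=1$, and any point mass;
\item any Gaussian law $N(\mu+h,\Sigma')$, unless $h\in\HH_0$ and
$\Sigma'=\Sigma^{1/2}(1+\Delta)\Sigma^{1/2}$ for a Hilbert--Schmidt operator
$\Delta$ on $V$.
\end{enumerate}
\end{proposition}

For Gaussian $P$ and $Q$ the last item is nearly an equivalence. In the excepted
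case, if $1+\Delta$ is invertible, the Feldman--H\'ajek theorem (Bogachev 1998)
says that $P$ and $Q$ are mutually absolutely continuous. Then for
$0<\varepsilon<1$ every rule has expected misclassification rate at least
$\int\min\{(1-\varepsilon)dP,\varepsilon\,dQ\}>0$, even if $P$ and $Q$ are known.
So for $0<\varepsilon<\varepsilon_0$, and leaving aside the degenerate case in
which $-1$ is an eigenvalue of $\Delta$, our rule classifies Gaussian outliers
perfectly in the limit whenever a rule with full knowledge of both laws can.

\section{Examples}\label{sec:ex}

\subsection{A feature outside the regular subspace}

Return to the spectra of the Introduction, and suppose that
$\lambda_k\asymp k^{-a}$. Theorems~\ref{thm:limit} and~\ref{thm:exact} give the
following orders for the squared extrinsic distance.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $1<a<2$ & $a=2$ & $a>2$\\ \hline
Limit of detection & $n^{1-a}$ & $n^{-1}$ & $n^{1-a}$\\
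Sufficient for the trimming rule & $n^{1-a}$ & $n^{-1}\log n$ & $n^{-a/2}$\\
\hline
\end{tabular}
\end{center}
The slowly decaying sequence in Gervini's simulations,
$\lambda_k=1/\{k(k+1)\}$, falls in the middle column. For his other sequence,
$\lambda_k=2^{-k}$, we have $\bar\tau_n\le(4/n)2^{-\sqrt n/4}$, while the limit
of detection is exponentially small in $n$.

We do not know whether the gap for $a>2$ can be closed in polynomial time, but
there is a reason for doubt. Let the eigenvalues be constant on a block of about
$p$ indices near $p$. Displace a fixed proportion of the curves symmetrically
along one extrinsic direction, so as to match the variance of that block. Then
$d_i^2\asymp p^{-a}$, and finding the outliers amounts to finding a sparse vector
planted in a random subspace of $\mathbb R^n$ of dimension about $p$. At constant
sparsity, spectral methods for this problem work up to $p\approx\sqrt n$, and
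Mao and Wein (2021) give evidence from low-degree polynomials that this is a
barrier. The value $p=\sqrt n$ corresponds to $n^{-a/2}$. This is a heuristic
comparison, not a lower bound.

\subsection{Brownian paths}

For Brownian motion in $L^2[0,1]$, $\HH_0$ consists of the absolutely continuous
functions that vanish at 0 and have a square-integrable derivative. By
Theorem~\ref{thm:asym} and Proposition~\ref{prop:sep}, a proportion
$\varepsilon<\varepsilon_0$ of any of the following is removed in the limit and
causes no asymptotic bias: paths with a jump at a common time in $(0,1)$,
however small; paths with a different volatility, however close to the true one;
and paths so smooth that they lie in $\HH_0$. On the other hand, paths with an
added drift $h\in\HH_0$ cannot be identified by any rule. For these,
Proposition~\ref{prop:any} still bounds the damage.

\appendix
\section{Proofs}

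The letters $c$ and $C$ denote positive constants that may change from line to
line. They depend only on $K$ through Lemma~\ref{lem:pass} (and on $b$ or $\beta$
in the Gaussian statements), and on $K$ and $\kappa$ afterwards. We take $n$
large, and choose $\varepsilon_0$ last. Write
\[
M(\delta)=\max\{N(\delta),\sqrt n\},\quad\Gamma=\Sigma+\delta,\quad
B=\Sigma\Gamma^{-1},\quad z_i=\Gamma^{-1/2}(X_i-\mu).
\]
Thus $z_i$ has covariance $B\preceq1$, and $\tr B=N(\delta)$. Since
$N(\delta)\le j+\tau_j/\delta$ for every $j$,
\begin{equation}\label{eq:tail}
x\delta_x\le2\tau_{\lfloor x/2\rfloor}.
\end{equation}

We use the following case of Theorem 3.13 of Adamczak et al.~(2010). Let
$W_1,\dots,W_n$ be independent random vectors in a Euclidean space with
$E\exp(|\langle u,W_i\rangle|/\psi)\le2$ for all unit $u$. Then, with absolute
constants,
\begin{equation}\label{eq:ALPT}
\sup_{\|u\|=1}\sum_i\langle u,W_i\rangle^2\le C\big(\psi^2n+\max_i\|W_i\|^2\big)
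\end{equation}
with probability at least $1-Ce^{-c\sqrt n}$. The dimension does not appear, so
increasing finite-dimensional projections extend this to separable Hilbert
spaces.

\subsection{The clean sample and the limit of detection}

In the next lemma $\Sigma_J$ is computed from the clean curves.

\begin{lemma}\label{lem:clean}
There is $c_0\in(0,1/4)$ such that, with probability at least $1-n^{-2}$, the
following hold for all $\delta$ with $N(\delta)\le c_0n$.
\begin{enumerate}
\item[(a)] $\|z_i\|^2\le3M(\delta)$ for all $i$. If $N(\delta)$ is an integer not
less than $\sqrt n$, then also $\|z_i\|^2\ge N(\delta)/2$.
\item[(b)] $\sum_i\langle u,z_i\rangle^2\le Cn\|u\|^2$ for all $u$.
\item[(c)] $\sum_i\{\langle z_i,Az_i\rangle-\tr(AB)\}^2\le
CM(\delta)^2\|A\|_2^2$ for all symmetric $A$.
\item[(d)] $\Sigma_J+\delta\succeq\Gamma/2$ whenever $|J|\ge(1-c_0)n$.
\end{enumerate}
If $X$ is Gaussian and $b\in(0,1)$, then (d) may be replaced by:
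$\Sigma_J+\delta\succeq c\Gamma$ whenever $|J|\ge bn$.
\end{lemma}

\begin{proof}
It is enough to treat $\delta=\delta_x$ for integers $x\in[\sqrt n,2c_0n]$, with
(a) in the form $x/2\le\|z_i\|^2\le3x/2$. Indeed, for general $\delta$ take
$x=\lceil M(\delta)\rceil\le2M(\delta)$. Then $\delta\ge\delta_x$, and passing
from $\delta_x$ to $\delta$ applies a contraction to the $z_i$ and preserves the
inequality in (d).

Fix such an $x$. By Fatou's lemma, \eqref{eq:HW} extends to the quadratic forms
in $z_i$ used here. Since $\|B\|_2\le\sqrt x$, the probability that
$|\|z_i\|^2-x|>x/2$ is at most $2e^{-\sqrt x/(2K)}$. This gives (a). Condition
\eqref{eq:HW} also shows that both $z_i$ and $z_i\otimes z_i-B$ satisfy the
hypothesis of \eqref{eq:ALPT} with $\psi\le C$. By (a), their squared norms are
at most $Cx$ and $Cx^2$. This gives (b) and (c), with constants that do not
depend on $c_0$.

For (d), the quadratic form of $\Gamma^{-1/2}(\Sigma_J+\delta)\Gamma^{-1/2}$ at a
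unit vector $u$ is
\begin{equation}\label{eq:form}
\frac1n\sum_{i\in J}(\langle u,z_i\rangle-a)^2+1-\langle u,Bu\rangle,
\qquad a=\langle u,\bar z_J\rangle .
\end{equation}
By (b), $|a|\le a_0$ for a constant $a_0$. Let $f(t)=\min(t^2,L^2)$. Since
$f(t)\ge t^2-t^4/L^2$ and fourth moments are bounded, we can fix $L$ so that
$Ef(\langle u,z_1\rangle-a)\ge\langle u,Bu\rangle-1/8$ for all unit $u$ and all
fixed $|a|\le a_0$. Let
\[
\Omega=\sup_{\|u\|\le1,\,|a|\le a_0}\Big\{Ef(\langle u,z_1\rangle-a)
-\frac1n\sum_{i=1}^nf(\langle u,z_i\rangle-a)\Big\}.
\]
Symmetrization and contraction (Boucheron et al.~2013, ch.~11) give
$E\Omega\le4L(\sqrt x+a_0)/\sqrt n$, which is at most $1/8$ for small $c_0$. By
the bounded differences inequality, $\Omega\le1/4$ with probability at least
$1-e^{-cn}$. Omitting the indices outside $J$ lowers the average of $f$ by at
most $c_0L^2\le1/8$. So \eqref{eq:form} is at least $1/2$. (This is a version of
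the argument of Koltchinskii and Mendelson 2015.)

In the Gaussian case only $u$ with $\langle u,Bu\rangle\ge1/2$ need attention.
For these, $|\langle u,z_1\rangle-a|\le L$ has probability at most $2L$. Take
$L=b/8$, so that $Ef\ge L^2(1-b/4)$, and take $c_0$ so small that
$\Omega\le bL^2/4$ with probability at least $1-e^{-cn}$. Omitting the indices
outside $J$ costs at most $(1-b)L^2$, so \eqref{eq:form} is at least $bL^2/2$.

A union bound over $i$ and $x$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Part 1.} Take $\beta=c_0/2$, or $b=1-2\beta$ in the Gaussian case. The
choice $S=I$ shows that $o_i\ge d_i$. Now let $i\in I$ and $|S|\ge(1-\beta)n$.
Put $J=S\cap I$, so that $|J|\ge(1-2\beta)n$, and $\delta=\delta_{c_0n}$. The
distance from $X_i$ to the affine hull of $\{X_j:j\in J\}$ is the norm of the
projection of $X_i-\bar X_J$ on the kernel of $\Sigma_J$. By
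Lemma~\ref{lem:clean}(a,d) and \eqref{eq:tail}, its square is at most
\[
\delta\|(\Sigma_J+\delta)^{-1/2}(X_i-\bar X_J)\|^2\le
C\delta\|z_i-\bar z_J\|^2\le C\delta N(\delta)\le C\tau_{\lfloor c_0n/2\rfloor}.
\]

\emph{Part 2.} Take $\mu=0$, fix orthonormal vectors $f_0,f_1,\dots$, and let
$X_i^0=\sum_{k\ge1}\lambda_k^{1/2}Z_{ik}f_k$. Choose $p>2n$ with
$\sum_{2n<k\le p}\lambda_k\ge2\tau_{2n}/3$. Let $x_i$ be the projection of
$X_i^0$ on $F=\operatorname{span}(f_0,\dots,f_p)$, and let $w$ be the component
of $x_1$ orthogonal to $x_2,\dots,x_n$.

Given $x_2,\dots,x_n$, $\|w\|^2$ is a positive semidefinite quadratic form in
the scores of $X_1^0$. Its matrix differs from
$\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ by a matrix of rank less than
$n$, so its $j$th eigenvalue is at least $\lambda_{j+n}$ for $j\le p-n$. It
therefore dominates a matrix $A$ whose nonzero eigenvalues are
$\min(\lambda_{j+n},\lambda_{2n})$, $j\le p-n$. We have
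$\tr A\ge n\lambda_{2n}+2\tau_{2n}/3$ and
$\|A\|_2^2\le\lambda_{2n}\tr A\le(\tr A)^2/n$. By \eqref{eq:HW},
$\|w\|^2\ge\tau_{2n}/3$ with probability at least
$1-2e^{-\sqrt n/(2K)}\ge1-n^{-2}$.

On that event let $O'$ be the reflection that exchanges $w$ and $\|w\|f_0$, and
otherwise let $O'$ be the identity. It fixes $F^\perp$ and $X_2^0,\dots,X_n^0$.
Let $O$ be an independent Haar-distributed orthogonal map of $F$, extended by
the identity, and set $\phi_k=Of_k$ for $k\ge1$. Given $O$, the sample
$(OX_i^0)_i$ is clean. On the event above, $(OO'X_i^0)_i$ differs from it only in
the first curve, which is at distance $\|w\|$ from $V$.

Averaged over $O$ the two samples have the same law, because $OO'$ is
Haar-distributed given the $X_i^0$. The correct answer is $\{1,\dots,n\}$ for the
first sample, and $\{2,\dots,n\}$ for the second except with probability
$n^{-2}$. So the two averaged probabilities of success add up to at most
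$1+n^{-2}$. The claim follows for one of the two samples and some value of $O$.
\end{proof}

\subsection{The trimming rule}

From now on we work on the event of Lemma~\ref{lem:clean}, and assume
$m\le\varepsilon_0n$ with $\varepsilon_0\le c_0/2$. The arguments of this
subsection and the next are deterministic. Call a set $S$ \emph{admissible} if
$|S\cap I|\ge(1-c_0)n$. For a reference set $S$ write
$\hat\Gamma=\Sigma_S+\delta$ and $T=\hat\Gamma^{-1/2}\Gamma^{1/2}$. By
definition,
\begin{equation}\label{eq:white}
\sum_{i\in S}\xi_i=0,\qquad\sum_{i\in S}\xi_i\otimes\xi_i\preceq n,\qquad
\sum_{i\in S}\|\xi_i\|^2=nN_S(\delta).
\end{equation}

\begin{lemma}\label{lem:ref}
There are constants $C_1,C_2\ge1$ and $\kappa_0\ge8C_2$ such that the following
hold for every admissible reference set $S$.
\begin{enumerate}
\item[(a)] If $N(\delta)\le c_0n$, then $\|T\|^2\le2$, and
$b=\hat\Gamma^{-1/2}(\mu-\bar Y_S)$ has norm at most $C$. Moreover
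$\|\xi_i\|^2\le C_1M(\delta)$ for $i\in I$, and
$\Lambda(U|S,\delta)\le C_1M(\delta)^2$ for $U\subset I$.
\item[(b)] If $\kappa\ge\kappa_0$ and $\nu\in\mathcal N$, then $\hat\delta_\nu$
exists and $N(\hat\delta_\nu)\le c_0n$. At this level $\|\xi_i\|^2\le C_2\nu$ for
$i\in I$, and $\Lambda(U|S,\hat\delta_\nu)\le C_2\nu^2$ for $U\subset I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J=S\cap I$.

(a) Lemma~\ref{lem:clean}(d) gives
$\hat\Gamma\succeq\Sigma_J+\delta\succeq\Gamma/2$, so $\|T\|^2\le2$. For $i\in I$
we have $\xi_i=Tz_i+b$. Hence $b=\bar\xi_J-T\bar z_J$, which is bounded by
\eqref{eq:white} and Lemma~\ref{lem:clean}(b). The bound on $\|\xi_i\|$ follows
from Lemma~\ref{lem:clean}(a). Finally, for $i\in I$ and $\|A\|_2\le1$,
\[
\langle\xi_i,A\xi_i\rangle=\langle z_i,T^*ATz_i\rangle+2\langle T^*Ab,z_i\rangle
+\langle b,Ab\rangle ,
\]
with $\|T^*AT\|_2\le2$ and $\|T^*Ab\|\le C$. Apply Lemma~\ref{lem:clean}(b,c) and
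$n\le M(\delta)^2$.

(b) Let $x\in[\sqrt n,c_0n]$ be an integer and $\delta=\delta_x$.
Lemma~\ref{lem:clean}(b) gives $\Sigma_J+\delta\preceq C\Gamma$ and
$\|\bar z_J\|\le C$. With Lemma~\ref{lem:clean}(a), this yields
\[
N_S(\delta)\ge N_J(\delta)\ge c\tr(\Sigma_J\Gamma^{-1})
=\frac cn\Big(\sum_{i\in J}\|z_i\|^2-|J|\,\|\bar z_J\|^2\Big)>\frac xL
\]
for a constant $L\ge1$. If $\kappa_0\ge2L/c_0$ we may take
$x=\lceil L\nu\rceil$. Then $N_S(\delta_x)>\nu$, so $\hat\delta_\nu$ exists and
exceeds $\delta_x$. Thus $M(\hat\delta_\nu)\le2L\nu\le c_0n$, and (a) gives the
two bounds with $C_2=4L^2C_1$.
\end{proof}

\begin{lemma}\label{lem:pass}
Let $\kappa\ge\kappa_0$. Suppose a pass starts from a set containing $I$, and its
reference set is either the current set or a fixed admissible set. Let $U_s$,
$\gamma_s$ and $t_s$ be the current set, its kurtosis and the step size at
iteration $s\ge1$. Then $\sum_{s\ge r}t_s\le2|U_r\setminus I|$ for each $r$, and
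the number of members of $I$ deleted is at most
\[
4C_2\sum_st_s/\gamma_s\le m .
\]
\end{lemma}

\begin{proof}
We argue by induction, with all sums stopped at the current iteration. Suppose
at most $m$ members of $I$ were deleted before it. Then $J=U_s\cap I$ has at least
$n-2m$ elements, so the reference set is admissible. By \eqref{eq:Lambda} and
Lemma~\ref{lem:ref}(b), the eigenvector $v$ satisfies
$\SSq_J(v)\le C_2/\gamma_s$. Its entries add up to zero, so
$\bar v_J^2\le m/|J|^2$ by the Cauchy--Schwarz inequality. As
$\gamma_s>8C_2$ and $m\le n/8$,
\[
\sum_{i\in J}v_i^2\le C_2/\gamma_s+m/|J|\le1/2 .
\]
The outliers therefore lose a total credit of at least $t_s/2$. This proves the
first claim, and in particular $\sum_st_s\le2m$.

For $i\in J$ use $v_i^2\le2(v_i-\bar v_J)^2+2\bar v_J^2$. Over all iterations the
second term costs any one curve at most $4m^2/(n-2m)^2\le1/2$. So a deleted
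member of $I$ has accumulated $\sum_st_s(v_i-\bar v_J)^2\ge1/4$. Summing over
$i$, the number deleted is at most
$4C_2\sum_st_s/\gamma_s\le8C_2m/\kappa\le m$. This closes the induction.
\end{proof}

Henceforth $S$ is the result of Step 1. It is admissible by
Lemma~\ref{lem:pass}, and $\gamma(S|S)\le\kappa$. Lemma~\ref{lem:ref}(b) gives
$U_0\supset I$, so Lemma~\ref{lem:pass} applies to Step 3 as well. The next lemma
shows that the outliers left in $S$ cannot distort the levels much. Let
$\nu^*=\max\mathcal N$.

\begin{lemma}\label{lem:levels}
If $\varepsilon_0$ is small enough, there is $c_1\in(0,c_0]$ such that
$\hat\delta_{\nu^*}\le\delta_{c_1n}$ and
\begin{equation}\label{eq:alllevels}
\Lambda(U|S,\delta)\le C\gamma(U|S)M(\delta)^2\qquad
\text{for all $U$ and all }\delta\ge\delta_{c_1n}.
\end{equation}
Moreover, $\Sigma_S+\delta_*\preceq C\Gamma_*$.
\end{lemma}

\begin{proof}
Let $\delta=\hat\delta_\nu$, and take $j\in S$ with $\xi_j\ne0$. Use
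$A=\xi_j\otimes\xi_j/\|\xi_j\|^2$ in \eqref{eq:Lambda}. Then $q_j=\|\xi_j\|^2$,
and $\bar q_S\le2$ by \eqref{eq:white}. Hence
$\|\xi_j\|^2\le2+\sqrt\kappa\,\nu$. Using this for the outliers and
Lemma~\ref{lem:ref}(a) for the other curves,
\[
\nu=\frac1n\sum_{i\in S}\|\xi_i\|^2\le
C_1M(\hat\delta_\nu)+\varepsilon_0(2+\sqrt\kappa\,\nu).
\]
For small $\varepsilon_0$ this gives $\nu\le2C_1M(\hat\delta_\nu)$. Since
$\nu^*>n/(2\kappa)$, it follows that $N(\hat\delta_{\nu^*})\ge c_1n$ with
$c_1=\min\{c_0,1/(4C_1\kappa)\}$, once $c_1n>\sqrt n$.

Given $\delta\ge\delta_{c_1n}$, let $\nu$ be the smallest level with
$\hat\delta_\nu\le\delta$. Either $\nu=\sqrt n$, or $\hat\delta_{\nu/2}>\delta$
and so $\nu/2\le2C_1M(\delta)$. In both cases $\nu\le4C_1M(\delta)$. Now
\eqref{eq:alllevels} follows because $\Lambda$ is non-increasing in $\delta$.

Finally take $\delta=\delta_*$, a unit vector $u$, and
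$w_i=\langle u,\xi_i\rangle$. By \eqref{eq:white} and \eqref{eq:alllevels} with
$U=S$, $\sum_Sw_i^4\le Cn$. So $\sum_{S\setminus I}w_i^2\le(Cmn)^{1/2}\le n/4$
for small $\varepsilon_0$. With $J=S\cap I$, the identity $\sum_Sw_i=0$ gives
$|J|\bar w_J^2\le(m/|J|)\sum_{S\setminus I}w_i^2\le n/4$. Hence
$\sum_Sw_i^2\le\SSq_J(w)+n/2$ for all unit $u$, which means that
$\Sigma_S\preceq\Sigma_J+\hat\Gamma/2$. Therefore
$\hat\Gamma\preceq2(\Sigma_J+\delta_*)\preceq C\Gamma_*$ by
Lemma~\ref{lem:clean}(b).
\end{proof}

\subsection{Exact recovery}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We first show that $S\subset I$. Suppose instead that $m'=|S\setminus I|\ge1$.
Let $J=S\cap I$, and note that $m'\le|S|/4$. Let $\Pi$ be the projection on
$V^\perp$ and $e_i=\Pi(Y_i-\mu)$, so that $\|e_i\|=d_i$. The operator
$\Xi=\Pi\Sigma_S\Pi$ has rank at most $m'$, and
\begin{equation}\label{eq:trlow}
n\tr\Xi=\sum_{S\setminus I}d_i^2-\frac1{|S|}\Big\|\sum_{S\setminus I}e_i\Big\|^2
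\ge\frac34\sum_{S\setminus I}d_i^2 .
\end{equation}
We bound this trace from above, one spectral band at a time.

\emph{One band.} Let $\delta\ge\delta_{c_1n}$. Let $D$ be the spectral projection
of $\Xi$ for the eigenvalues in $(\delta/2,\delta]$, and let $\theta(\delta)$ be
their sum. Then $D=D\Pi$, and $D$ has rank at most $2\theta/\delta$. Put
$y_i=D(Y_i-\bar Y_S)$ and
\[
q_i=\|y_i\|^2=\langle\xi_i,A\xi_i\rangle,\qquad
A=\hat\Gamma^{1/2}D\hat\Gamma^{1/2}.
\]
The nonzero eigenvalues of $A$ are those of $D\hat\Gamma D=D(\Xi+\delta)D$, which
are at most $2\delta$. So $\|A\|_2^2\le8\theta\delta$, and \eqref{eq:alllevels}
gives
\[
\SSq_S(q)\le C\theta\delta M(\delta)^2 .
\]

For a lower bound, note that $\sum_Sq_i=n\theta$ and that $y_i$ takes a common
value on $J$. Call its squared norm $q_0$. Since $\sum_Sy_i=0$, the
Cauchy--Schwarz inequality gives $|J|^2q_0\le m'n\theta$, and hence
$|S|q_0\le n\theta/2$. Thus
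$\sum_{S\setminus I}(q_i-q_0)=n\theta-|S|q_0\ge n\theta/2$. The sum of squares
between the groups $J$ and $S\setminus I$ now gives
\[
\SSq_S(q)\ge\frac{m'|J|}{|S|}\Big(\frac{n\theta}{2m'}\Big)^2
\ge\frac{3n^2\theta^2}{16m'} .
\]
Comparing the two bounds,
\begin{equation}\label{eq:band}
\theta(\delta)\le C\,\frac{m'}{n^2}\,\delta M(\delta)^2 .
\end{equation}

\emph{All bands.} If $\|\Xi\|\ge\delta_*$, apply \eqref{eq:band} with
$\delta=\|\Xi\|$. Then $\theta(\delta)\ge\delta$ and $M(\delta)^2=n$, so
$1\le Cm'/n$. This is impossible for small $\varepsilon_0$. Hence
$\|\Xi\|<\delta_*$.

Let $\mathcal G$ be the set of numbers $2^{-j}\delta_*$, $j\ge0$, that exceed
$\delta_{c_1n}$. Their bands cover $(\delta_{c_1n},\delta_*]$, and the smaller
eigenvalues of $\Xi$ add up to at most $m'\delta_{c_1n}$. Since $M=N$ on
$\mathcal G$,
\begin{equation}\label{eq:trup}
\frac n{m'}\tr\Xi\le n\delta_{c_1n}+\frac Cn\sum_{\delta\in\mathcal G}\delta
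N(\delta)^2 .
\end{equation}
For $N\ge\sqrt n$ we have $N^2\le\frac83\int_{\sqrt n/2}^Nx\,dx$. Also,
$x\le N(\delta)$ means $\delta\le\delta_x$, and the members of $\mathcal G$ that
are at most $\delta_x$ add up to at most $2\delta_x$. With \eqref{eq:tail}, these
facts give
\begin{equation}\label{eq:int}
(c_1n)^2\delta_{c_1n}+\sum_{\delta\in\mathcal G}\delta N(\delta)^2
\le8\int_{\sqrt n/2}^{c_1n}x\delta_x\,dx\le32\,n\bar\tau_n .
\end{equation}
By \eqref{eq:trlow}, \eqref{eq:trup} and \eqref{eq:int}, the average of $d_i^2$
over $S\setminus I$ is at most a constant times $\bar\tau_n$. This contradicts
the hypothesis if the constant in the theorem is large enough. So $S\subset I$.

\emph{Steps 2 and 3.} Now $\Sigma_S$ vanishes on $V^\perp$ and
$\Pi(Y_i-\bar Y_S)=e_i$. By Lemma~\ref{lem:levels} and \eqref{eq:int},
$n\hat\delta_{\nu^*}$ is at most a constant times $\bar\tau_n$. Enlarging the
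constant in the theorem if necessary, every outlier has, at level $\nu^*$,
\[
\|\xi_i\|^2\ge d_i^2/\hat\delta_{\nu^*}>n\ge\kappa\nu^* .
\]
Hence $U_0=I$. Lemma~\ref{lem:ref}(b) gives $\gamma(I|S)\le C_2\le\kappa$, so
Step 3 deletes nothing.
\end{proof}

\subsection{Other outliers}

In this subsection $\delta=\delta_*$ and $\zeta_i=\Gamma_*^{-1/2}(Y_i-\mu)$, so
that $\zeta_i=z_i$ on $I$.

\begin{lemma}\label{lem:mom}
If $|U\cap I|\ge n/2$, then for all symmetric Hilbert--Schmidt $A$,
\[
\sum_{i\in U}\{\langle\zeta_i,A\zeta_i\rangle-\tr(AB)\}^2\le
C\{1+\gamma(U|S)\}\,n\|A\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $J=U\cap I$, $\gamma'=1+\gamma(U|S)$ and $\|A\|_2\le1$. For any numbers $f_i$
we have $|J|\bar f_U^2\le2\SSq_U(f)+2\sum_Jf_i^2$, and therefore
\begin{equation}\label{eq:anchor}
\sum_Uf_i^2\le5\SSq_U(f)+4\sum_Jf_i^2 .
\end{equation}
Write $\zeta_i=T^{-1}\xi_i+a$ with $a=-T^{-1}b$. Lemmas~\ref{lem:ref}
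and~\ref{lem:levels} show that $\|T^{-1}\|$ and $\|a\|$ are bounded. So by
\eqref{eq:alllevels},
\[
\SSq_U\big(\langle\zeta_i-a,A(\zeta_i-a)\rangle\big)\le C\gamma'n .
\]
For a unit vector $u$, apply \eqref{eq:anchor} to
$f_i=\langle u,\zeta_i-a\rangle^2$, bounding the sum over $J$ by
Lemma~\ref{lem:clean}(c). This gives $\sum_U\langle u,\zeta_i\rangle^4\le
C\gamma'n$, and hence $\sum_U\langle u,\zeta_i\rangle^2\le C\gamma'n$. Since
\[
\langle\zeta_i,A\zeta_i\rangle=\langle\zeta_i-a,A(\zeta_i-a)\rangle
+2\langle Aa,\zeta_i\rangle-\langle a,Aa\rangle ,
\]
we get $\SSq_U(\langle\zeta_i,A\zeta_i\rangle)\le C\gamma'n$. Apply
\eqref{eq:anchor} and Lemma~\ref{lem:clean}(c) once more, with
$f_i=\langle\zeta_i,A\zeta_i\rangle-\tr(AB)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
Lemma~\ref{lem:pass} gives $\hat\varepsilon\le2m/n$. Suppose that vectors $f_i$
in some Hilbert space satisfy $\sum_{\hat I\cup I}|\langle u,f_i\rangle|^p\le Cn$
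for all unit $u$. By H\"older's inequality their sums over $\hat I$ and over $I$
have norm at most $Cn$, and differ by at most $Cn\hat\varepsilon^{1-1/p}$. The
sizes of the two sets are at least $n/2$ and differ by at most
$n\hat\varepsilon$. So the two averages are bounded and differ by at most
$C\hat\varepsilon^{1-1/p}$.

By Lemma~\ref{lem:mom} with $U=\hat I$, and Lemma~\ref{lem:clean}(c), this
applies to $f_i=\zeta_i\otimes\zeta_i-B$ with $p=2$. Taking $A=u\otimes u$ shows
that it also applies to $f_i=\zeta_i$ with $p=4$. The second case is the bound
for the mean. The bound for the covariance follows from both cases, since a
standardized covariance is the average of $\zeta_i\otimes\zeta_i$ minus
$\bar\zeta\otimes\bar\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Almost surely, for all large $n$, $m\le\varepsilon_0n$ and the event of
Lemma~\ref{lem:clean} occurs (by the Borel--Cantelli lemma). Fix an integer
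$R>\kappa$, take $D_l$ as in \eqref{eq:sep}, and let $g=\sum_lg_{D_l}^2$. By the
strong law, eventually at most $n/R$ outliers have $g(Y_i)\le R^2$.

Put $A_l=\Gamma_*^{1/2}D_l\Gamma_*^{1/2}$. Then
$g_{D_l}(Y_i)=\langle\zeta_i,A_l\zeta_i\rangle-\tr(A_lB)$, and eventually
$\sum_l\|A_l\|_2^2\le2$ because $\delta_*\to0$. Let $U$ be any set reached in
Step 3 with $\gamma(U|S)\le R$. Lemma~\ref{lem:mom} gives $\sum_Ug(Y_i)\le CRn$,
so
\[
|U\setminus I|\le n/R+CRn/R^2\le Cn/R ,
\]
with $C$ independent of $R$. This applies in particular to $\hat I$.

Now split Step 3 at the first iteration with $\gamma_s\le R$, if there is one.
By Lemma~\ref{lem:pass}, the step sizes before it add up to at most $2m$, and the
remaining ones to at most $Cn/R$. The same lemma then gives
\[
|I\setminus\hat I|\le4C_2\{2m/R+Cn/(R\kappa)\}\le Cn/R .
\]
As $R$ is arbitrary, $\hat\varepsilon\to0$. The operators $\Gamma_*$ are
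uniformly bounded, so Proposition~\ref{prop:any} shows that $\hat\mu-\tilde\mu$
and $\hat\Sigma-\tilde\Sigma$ tend to zero. The strong law in Hilbert space gives
$\tilde\mu\to\mu$ and $\|\tilde\Sigma-\Sigma\|_2\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
For each item we find $D_j$ with $\|\Sigma^{1/2}D_j\Sigma^{1/2}\|_2\le1$ and
$|g_{D_j}(Y)|\to\infty$ in probability, where $Y$ has law $Q$.

For item 1, take $D_j=j\Pi_j$, with finite-rank projections $\Pi_j$ increasing
to the projection on $V^\perp$.

If $h\notin\HH_0$, there are $u_j$ with $\langle u_j,\Sigma u_j\rangle\le1$ and
$\langle u_j,h\rangle\to\infty$. The choice $D_j=u_j\otimes u_j$ covers item 2 and
the point masses outside $\mu+\HH_0$.

Next take $D_j=j^{-1/2}\sum_{k\le j}\phi_k\otimes\phi_k/\lambda_k$. In item 3,
$g_{D_j}(Y)=(W^2-1)\sqrt j+O_P(1)$ by \eqref{eq:HW}. On $\mu+\HH_0$ we have
$g_{D_j}=-\sqrt j+o(1)$, which completes item 4.

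For item 5, suppose first that $\langle u,h\rangle^2+\langle u,\Sigma'u\rangle$
is unbounded on $\{u:\langle u,\Sigma u\rangle\le1\}$. Normal variables whose
second moments diverge also diverge in absolute value, in probability, so some
sequence $D_j=u_j\otimes u_j$ works. Otherwise $h\in\HH_0$ and
$\Sigma'=\Sigma^{1/2}(1+\Delta)\Sigma^{1/2}$ with $\Delta$ bounded on $V$. The
coordinates $\eta_k=\langle Y-\mu,\phi_k\rangle/\lambda_k^{1/2}$ then have
square-summable means and bounded covariance $1+\Delta$. If $\Delta$ is not
Hilbert--Schmidt, let $\Delta_j$ be its leading $j\times j$ block, and choose
$D_j$ so that
\[
g_{D_j}(Y)=(\eta^{T}\Delta_j\eta-\tr\Delta_j)/\|\Delta_j\|_2 .
\]
This has mean $\|\Delta_j\|_2+O(1)\to\infty$ and bounded variance.

For a countable mixture, keep $L$ components that carry all but $1/(2R)$ of the
mass. Apply \eqref{eq:sep} to each of them with $2R\sqrt L$ in place of $R$, pool
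the operators, and divide them by $\sqrt L$.
\end{proof}

\section*{References}

\begin{description}
\item Adamczak, R., Litvak, A.E., Pajor, A., and Tomczak-Jaegermann, N. (2010),
``Quantitative Estimates of the Convergence of the Empirical Covariance Matrix in
Log-Concave Ensembles,'' \emph{Journal of the American Mathematical Society}, 23,
535--561.

\item Bakshi, A., and Kothari, P.K. (2021), ``List-Decodable Subspace Recovery:
Dimension Independent Error in Polynomial Time,'' in \emph{Proceedings of the
ACM--SIAM Symposium on Discrete Algorithms}.

\item Bar-Yehuda, R., and Even, S. (1981), ``A Linear-Time Approximation
Algorithm for the Weighted Vertex Cover Problem,'' \emph{Journal of Algorithms},
2, 198--203.

\item Berrendero, J.R., Bueno-Larraz, B., and Cuevas, A. (2020), ``On Mahalanobis
Distance in Functional Settings,'' \emph{Journal of Machine Learning Research},
21.

\item Berrendero, J.R., Cuevas, A., and Torrecilla, J.L. (2018), ``On the Use of
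Reproducing Kernel Hilbert Spaces in Functional Classification,'' \emph{Journal
of the American Statistical Association}, 113, 1210--1218.

\item Bogachev, V.I. (1998), \emph{Gaussian Measures}, Providence, RI: American
Mathematical Society.

\item Boucheron, S., Lugosi, G., and Massart, P. (2013), \emph{Concentration
Inequalities}, Oxford: Oxford University Press.

\item Delaigle, A., and Hall, P. (2012), ``Achieving Near Perfect Classification
for Functional Data,'' \emph{Journal of the Royal Statistical Society, Series B},
74, 267--286.

\item Delaigle, A., Hall, P., and Pham, T. (2019), ``Clustering Functional Data
into Groups by Using Projections,'' \emph{Journal of the Royal Statistical
Society, Series B}, 81, 271--304.

\item Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A.
(2019), ``Robust Estimators in High-Dimensions Without the Computational
Intractability,'' \emph{SIAM Journal on Computing}, 48, 742--864.

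\item Gervini, D. (2012), ``Outlier Detection and Trimmed Estimation for General
Functional Data,'' \emph{Statistica Sinica}, 22, 1639--1660; arXiv:1001.1014.

\item Hardt, M., and Moitra, A. (2013), ``Algorithms and Hardness for Robust
Subspace Recovery,'' in \emph{Proceedings of the Conference on Learning Theory}.

\item Koltchinskii, V., and Mendelson, S. (2015), ``Bounding the Smallest
Singular Value of a Random Matrix Without Concentration,'' \emph{International
Mathematics Research Notices}, 2015, 12991--13008.

\item Mao, C., and Wein, A.S. (2021), ``Optimal Spectral Recovery of a Planted
Vector in a Subspace,'' arXiv:2105.15081.

\item Oguamalam, J., Radoji\v{c}i\'c, U., and Filzmoser, P. (2024), ``Minimum
Regularized Covariance Trace Estimator and Outlier Detection for Functional
Data,'' \emph{Technometrics}, 66.

\item Pe\~na, D., and Prieto, F.J. (2001), ``Multivariate Outlier Detection and
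Robust Covariance Matrix Estimation,'' \emph{Technometrics}, 43, 286--310.

\item Rousseeuw, P.J., and Leroy, A.M. (1987), \emph{Robust Regression and
Outlier Detection}, New York: Wiley.

\item Rudelson, M., and Vershynin, R. (2013), ``Hanson--Wright Inequality and
Sub-Gaussian Concentration,'' \emph{Electronic Communications in Probability},
18, no.~82.

\item Zozoulenko, N., Cass, T., and Gonon, L. (2024), ``Infinite-Dimensional
Mahalanobis Distance with Applications to Kernelized Novelty Detection,''
arXiv:2407.11873.
\end{description}

\end{document}
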